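\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sinc}{sinc}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathrm e}
\newcommand{\D}{\,\mathrm d}

\begin{document}
\title{Sharp Worst-Case Losses of Target-Only Controllability Scoring
on Symmetric and Skew-Symmetric Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sato's target controllability scores can be approximated by discarding all
non-target nodes. The uniform allocation solves the reduced volumetric problem
when the system matrix is symmetric, and both reduced problems when it is
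skew-symmetric. We determine the worst-case loss of this allocation over
networks of all sizes with weights of either sign. The loss is the factor by
which the input budget must grow to match the true optimum. Let $\tau$ bound the
horizon times the norm of the coupling between target and non-target nodes. For
symmetric negative semidefinite matrices, the worst volumetric loss is
$(1+o(1))(\log\tau)^2/(3\pi^2)$ as $\tau\to\infty$. For symmetric matrices whose
largest eigenvalue times the horizon is at most $\gamma\ge0$, it is
$\Theta(\gamma+\log^2\tau)$ for $\tau\ge2$. For skew-symmetric matrices and
$\tau\ge1$, the worst volumetric and average-energy losses are
$\Theta(\tau^{1/2})$ and $\Theta(\tau^{3/4})$. No rule that sees only the target
block and the horizon improves any of these orders. In the first case, no such
rule improves the leading constant by a factor greater than $4/3$.
\end{abstract}

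\begin{IEEEkeywords}
Controllability score, lower bounds, output controllability, reduced-order
modeling
\end{IEEEkeywords}

\section{Introduction}

Controllability Gramians measure how much effort is needed to steer a network,
and they are a standard basis for deciding where to intervene
\cite{pasqualetti,summers}. Sato and Terasaki \cite{terasaki} used them to define
two centralities for a system $\dot x=Ax$. A unit input budget is divided among
the nodes so as to maximize the reachable volume or to minimize the average
control energy. The optimal divisions are the volumetric controllability score
(VCS) and the average-energy controllability score (AECS). Sato and Kawamura
\cite{kawamura} proved that the uniform allocation is a VCS if $A$ is symmetric,
and both a VCS and an AECS if $A$ is skew-symmetric.

Sato \cite{sato} extended these scores to the case in which only $m$ target
nodes are actuated and evaluated. Three-node examples in
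\cite[Section~III-C]{sato} show that the uniformity theorems then fail. The same
paper proposes a target-only approximation, which replaces $A$ by its target
block $A_{11}$. Its error is bounded in terms of the horizon $T$, the coupling
block $A_{12}$, and the logarithmic norm $\mu(A)$. The examples and the
approximation are closely related. Since $A_{11}$ inherits symmetry or
skew-symmetry from $A$, the uniformity theorems apply to the reduced system. The
loss caused by the approximation is therefore exactly the extent to which they
fail for the original system.

The available approximation guarantees require small Gramian errors. For
$\mu(A)=0$, for instance, the guarantee obtained from
\cite[Theorems~3 and~4]{sato} is void once $\|A_{12}\|T\ge1/m$; see
Section~\ref{sec:loss}. Later work treats convergent spatial discretizations
\cite{inoue}, perturbations of full-state scores with constants that depend on a
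reference matrix \cite{yamada}, and the infinite-horizon limit of the full-state
scores of a fixed system \cite{umezu}. These results do not determine the worst
case at long horizons, where the trivial bound on the loss is a factor $m$.

Two questions remain. How does the loss really depend on the coupling, the
horizon, and the growth rate? Could another use of the target block do better?
We answer them as follows; Table~\ref{tab} collects the results.
\begin{enumerate}
\item For symmetric $A\preceq O$ with $\|A_{12}\|T\le\tau$, the worst volumetric
loss is asymptotic to $(\log\tau)^2/(3\pi^2)$. The upper bound involves neither
the network size nor a condition number. In the networks that give the lower
bound, the reduced VCS is uniform, while the true target VCS puts the whole
budget on one node. For unstable symmetric matrices, the worst loss grows
linearly in $\mu(A)T$, although the Gramian error bound of \cite{sato} grows
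exponentially.
\item For skew-symmetric $A$ with $\|A_{12}\|T\le\tau$, the sharp orders are
$\tau^{1/2}$ for the VCS and $\tau^{3/4}$ for the AECS. The uniform allocation
has the same worst-case orders over all $A$ with $\mu(A)\le0$ and
$\|A\|T\le\tau$.
\item Each of these orders is a lower bound for every rule that sees only
$A_{11}$ and $T$.
\end{enumerate}

\begin{table}[ht]
\centering
\caption{Worst-case loss of the uniform allocation for large $\tau$. In rows
1--4, this allocation solves the corresponding reduced problem. A dash marks a
case whose order is not determined here.}
\label{tab}
\begin{tabular}{cllll}
\toprule
Row & Structure of $A$ & Size condition & Volumetric loss & Energy loss\\
\midrule
1 & symmetric, $\mu(A)\le0$ & $\|A_{12}\|T\le\tau$
  & $(1+o(1))\log^2\tau/(3\pi^2)$ & --\\
2 & symmetric, $\mu(A)\le0$ & $\|A\|T\le\tau$
  & $(1+o(1))\log^2\tau/(4\pi^2)$ & --\\
3 & symmetric, $\mu(A)T\le\gamma$ $(\gamma\ge0)$ & $\|A_{12}\|T\le\tau$
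  & $\Theta(\gamma+\log^2\tau)$ & --\\
4 & skew-symmetric & $\|A_{12}\|T\le\tau$
  & $\Theta(\tau^{1/2})$ & $\Theta(\tau^{3/4})$\\
5 & $\mu(A)\le0$ & $\|A\|T\le\tau$
  & $\Theta(\tau^{1/2})$ & $\Theta(\tau^{3/4})$\\
6 & arbitrary & $\|A\|T\le\tau$ & $\Theta(\tau)$ & --\\
\bottomrule
\end{tabular}
\end{table}

Several tools are classical. Lemma~\ref{lem:lev} is the usual efficiency bound
of D-optimal design \cite{atwood}; the link between scoring and experimental
design is developed in \cite{oed}. Rational approximation has long been used to
bound Gramian eigenvalues \cite{penzl,beckermann}, and the nodes in
Lemma~\ref{lem:exp} follow the tapered exponential clustering described in
\cite{trefethen}. Our main additions are the matrix inequalities in
Lemmas~\ref{lem:weight} and~\ref{lem:skew}, and the networks that match the
resulting bounds.

Section~II defines the losses. Section~III treats symmetric networks, and
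Section~IV treats skew-symmetric and general networks. Section~V extends the
lower bounds to all target-only rules, and Section~VI concludes.

{\it Notation:}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the
Loewner order, $e_i$ for a standard basis vector, and $\mathbf1$ for the
all-ones vector. We set $\mu(A):=\lambda_{\max}((A+A^\top)/2)$ and
$\Delta_m:=\{p\in\R^m:p\ge0,\ \mathbf1^\top p=1\}$. For functions of $t$,
$\|\cdot\|_2$ and $\dist$ refer to $L^2(0,1)$. Logarithms are natural. All
constants implied by $O$, $\Theta$, $\lesssim$, and $\gtrsim$ are absolute, as
are the thresholds implied by ``sufficiently large.''

\section{Target-Only Allocation and Its Loss}

\subsection{Target Scores and the Reduced System}

Let $A\in\R^{n\times n}$, and let the first $m$ nodes be the targets. Put
$C:=(I_m\ \ O)$ and partition $A$ into blocks $A_{ij}$ with $A_{11}=CAC^\top$.
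Following \cite{sato}, an allocation $p\in\Delta_m$ defines the system
\[
\dot x=Ax+C^\top\diag(\sqrt{p_1},\dots,\sqrt{p_m})\,u,\qquad y=Cx.
\]
With $K(t):=C\e^{At}C^\top$, its output controllability Gramian is
\[
W(p):=\sum_{i=1}^mp_iW_i,\qquad
W_i:=\int_0^TK(t)e_ie_i^\top K(t)^\top\D t .
\]
The target VCS minimizes $f(p):=-\log\det W(p)$ over $\Delta_m$, and the target
AECS minimizes $g(p):=\tr W(p)^{-1}$. Both functions are convex when given the
value $+\infty$ at singular Gramians. We write
\[
W:=\sum_{i=1}^mW_i=\int_0^TK(t)K(t)^\top\D t\succ O,\qquad
\bar p:=\mathbf1/m .
\]

The reduced scores are obtained by replacing $K(t)$ with $\e^{A_{11}t}$. If $A$
is symmetric, then $\bar p$ is a reduced VCS \cite[Theorem~2]{kawamura}. It is
the only one. Indeed, in an eigenbasis of $A_{11}$, the map
$X\mapsto\int_0^T\e^{A_{11}t}X\e^{A_{11}t}\D t$ multiplies each entry by a
positive number, so the reduced objective is strictly convex. If $A$ is
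skew-symmetric, then $\bar p$ is a reduced VCS and a reduced AECS, and it is the
only one for almost all $T$ \cite[Theorems~1 and~3]{kawamura}.

\subsection{Loss Factors}\label{sec:loss}

For $q\in\Delta_m$, define the volumetric and average-energy losses
\[
\rho_V(q):=\max_{p\in\Delta_m}\left(\frac{\det W(p)}{\det W(q)}\right)^{1/m},
\qquad
\rho_A(q):=\frac{g(q)}{\min_{p\in\Delta_m}g(p)},
\]
with the value $+\infty$ if $W(q)$ is singular. Each is the factor by which $q$
must be multiplied to attain the optimal objective value. Since
$W(p)\preceq W=mW(\bar p)$, both losses of $\bar p$ lie in $[1,m]$.

In this notation, \cite[Theorem~3]{sato} bounds the losses of the reduced scores
by $(1+\delta)/(1-\delta)$ if the relative Gramian errors at the exact and
reduced optimizers are at most $\delta<1$. For $\mu(A)=0$,
\cite[Theorem~4]{sato} bounds the relative error at $p$ by
$T^2\|A_{12}\|/\lambda_{\min}(W(p))$. This quantity is at least
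$m\|A_{12}\|T$, because $\tr W(p)\le T$.

Replacing $(A,T)$ by $(TA,1)$ divides every $W_i$ by $T$ and preserves the
losses. \emph{We therefore take $T=1$ in all lemmas, examples, and proofs.} Our
upper bounds use the quantity
\[
\ell:=\max_i\tr(W^{-1}W_i)=\max_i\|W^{-1/2}Ke_i\|_2^2 .
\]

\begin{lemma}\label{lem:lev}
For every $A$, we have $\rho_V(\bar p)\le\ell$.
\end{lemma}
\begin{IEEEproof}
The arithmetic--geometric mean inequality gives
$\det(mW^{-1}W(p))^{1/m}\le\tr(W^{-1}W(p))\le\ell$.
\end{IEEEproof}

\section{Symmetric Networks}

For symmetric $A$, we write $L:=-A$, so that $K(t)=C\e^{-Lt}C^\top$ is
symmetric. We first reduce the upper bound to the approximation of scalar
exponentials. We then use the same exponentials to build networks that attain
the bound.

\subsection{Reduction to Scalar Approximation}

\begin{lemma}\label{lem:width}
Let $\mathcal F\subset L^2(0,1)$ be a subspace of dimension $d$.
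\begin{enumerate}
\item For any $A$ and any matrix function $K_{\mathcal F}$ with entries in
$\mathcal F$,
\[
\ell\le d+\max_i\|W^{-1/2}(K-K_{\mathcal F})e_i\|_2^2 .
\]
\item If $A$ is symmetric and $W\succeq Cw(L)C^\top$ for a positive function
$w$ on the spectrum of $L$, then
\[
\ell\le d+\max_{\lambda\in\operatorname{spec}L}
\frac{\dist(\e^{-\lambda t},\mathcal F)^2}{w(\lambda)} .
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For a unit vector $y$, the function $y^\top W^{-1/2}Ke_i$ has norm at most
$\|K^\top W^{-1/2}y\|_2=1$. Hence
$\|\int_0^1\varphi\,W^{-1/2}Ke_i\D t\|\le1$ whenever $\|\varphi\|_2=1$. Summing
over an orthonormal basis of $\mathcal F$, we see that the entrywise projection
of $W^{-1/2}Ke_i$ onto $\mathcal F$ has squared norm at most $d$. The orthogonal
remainder has norm at most $\|W^{-1/2}(K-K_{\mathcal F})e_i\|_2$. This proves 1).

For 2), let $t\mapsto r_t(\lambda)$ be the component of $\e^{-\lambda t}$
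orthogonal to $\mathcal F$. We may take $K-K_{\mathcal F}=Cr_t(L)C^\top$. The
hypothesis says that $\|W^{-1/2}Cw(L)^{1/2}\|\le1$, and so
\[
\|W^{-1/2}Cr_t(L)C^\top e_i\|^2\le\|w(L)^{-1/2}r_t(L)C^\top e_i\|^2 .
\]
Expand the unit vector $C^\top e_i$ in an orthonormal eigenbasis of $L$ and
integrate over $t$.
\end{IEEEproof}

\subsection{Lower Bounds on the Output Gramian}

The next two lemmas supply the weight $w$. The first uses only the initial time
interval, on which the reduced system is accurate.

\begin{lemma}\label{lem:floor}
If $L\succeq O$, $\|L_{12}\|\le\tau$, and $\tau\ge1$, then
\[
8W\succeq(L_{11}+\tau I)^{-1}\succeq C(L+2\tau I)^{-1}C^\top .
\]
\end{lemma}
\begin{IEEEproof}
Let $Y(t)$ be the non-target block of $\e^{-Lt}C^\top$. Variation of constants
gives
\[
Y(t)=-\int_0^t\e^{-L_{22}(t-s)}L_{21}K(s)\D s,\qquad
K(t)=\e^{-L_{11}t}-\int_0^t\e^{-L_{11}(t-s)}L_{12}Y(s)\D s .
\]
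Thus $\|Y(s)\|\le\tau s$ and $\int_0^{1/\tau}\|L_{12}Y(s)\|\D s\le1/2$. By
Young's convolution inequality, the $L^2(0,1/\tau)$ norm of $y^\top K(t)$ is at
least half that of $y^\top\e^{-L_{11}t}$, for every $y$. Therefore
$4W\succeq\int_0^{1/\tau}\e^{-2L_{11}t}\D t$. The first inequality follows from
$\int_0^{1/\tau}\e^{-2\lambda t}\D t\ge1/(2\lambda+\tau)$ for $\lambda\ge0$. The
second follows by inverting
$L+2\tau I\succeq\diag(L_{11}+\tau I,L_{22}+\tau I)$.
\end{IEEEproof}

For slow modes, the rest of the horizon gives a larger weight. Its exponent
determines the leading constants.

\begin{lemma}\label{lem:weight}
Let $L\succeq O$ and $\tau\ge2$. Suppose that either $\|L_{12}\|\le\tau$ and
$\alpha=1/3$, or $\|L\|\le\tau$ and $\alpha=1/4$. Then $W\succeq Cw(L)C^\top$ for
a function $w$ satisfying
\[
w(\lambda)\gtrsim\frac{\tau^{-2\alpha}(1+\lambda)^{2\alpha-1}}{\log\tau}
\quad(0\le\lambda\le\tau),\qquad
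w(\lambda)\gtrsim\frac1\lambda\quad(\lambda>\tau).
\]
\end{lemma}
\begin{IEEEproof}
We claim that
\begin{equation}\label{eq:key}
(\tau t)^{-2\alpha}K(t)\preceq K(t)^2+24\,t^{-1}W\qquad(1/\tau\le t\le1).
\end{equation}
Let $\alpha=1/4$. Applying the arithmetic--geometric mean inequality to the
eigenvalues of $K(t)\succ O$ gives
$(\tau t)^{-1/2}K\preceq K^2+(\tau t)^{-1}I$. Lemma~\ref{lem:floor} gives
$I\preceq16\tau W$, and \eqref{eq:key} follows.

Let $\alpha=1/3$. The same inequality with weights $1/3$ and $2/3$ gives
\[
(\tau t)^{-2/3}K\preceq K^2+(\tau t)^{-1}K^{1/2}.
\]
Since $(L_{11}+\tau I)C=CL+\tau C-(O\ \ L_{12})$ and
$\|L\e^{-Lt/2}\|\le1/t\le\tau$, we have
$\|(L_{11}+\tau I)C\e^{-Lt/2}\|\le3\tau$. Equivalently,
$K(t)\preceq9\tau^2(L_{11}+\tau I)^{-2}$. The matrix square root preserves the
Loewner order \cite[Chapter~V]{bhatia}. Hence, by Lemma~\ref{lem:floor},
\[
K(t)^{1/2}\preceq3\tau(L_{11}+\tau I)^{-1}\preceq24\tau W,
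\]
which proves \eqref{eq:key}.

Integrating \eqref{eq:key} yields
\[
(1+24\log\tau)W\succeq Cw_0(L)C^\top,\qquad
w_0(\lambda):=\int_{1/\tau}^1(\tau t)^{-2\alpha}\e^{-\lambda t}\D t .
\]
For $0\le\lambda\le\tau$, put $s:=\max\{1/\tau,1/(2+2\lambda)\}$. Then
$[s,2s]\subset[1/\tau,1]$ and $\lambda s\le1$, so
$w_0(\lambda)\gtrsim\tau^{-2\alpha}s^{1-2\alpha}
\gtrsim\tau^{-2\alpha}(1+\lambda)^{2\alpha-1}$. Take $w$ to be the average of
$w_0/(1+24\log\tau)$ and the weight $1/(8(\lambda+2\tau))$ from
Lemma~\ref{lem:floor}.
\end{IEEEproof}

\subsection{Exponential Sums}

We use the classical M\"untz distance formula \cite[Section~4.2]{borwein}. For
$z>0$ and distinct $z_1,\dots,z_d>0$, the squared distance in $L^2(0,\infty)$
from $\e^{-zt}$ to the span of the functions $\e^{-z_jt}$ equals
\begin{equation}\label{eq:muntz}
\frac1{2z}\prod_{j=1}^d\left(\frac{z-z_j}{z+z_j}\right)^2 .
\end{equation}
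For distinct $z_1,\dots,z_m>0$, define
$B_k:=\prod_{j\ne k}|z_k-z_j|/(z_k+z_j)$. These products are unchanged when all
$z_j$ are multiplied by the same positive number. For every $\xi\in\R^m$,
\begin{equation}\label{eq:signal}
\Big\|\sum_{k=1}^m\xi_k\e^{-z_kt}\Big\|_2^2\ge
\sum_{k=1}^m\frac{\xi_k^2}{2z_k}\left(\frac{B_k^2}{m}-m\e^{-2z_k}\right).
\end{equation}
Indeed, by \eqref{eq:muntz}, the squared norm on $(0,\infty)$ is at least each
of the numbers $\xi_k^2B_k^2/(2z_k)$, and hence at least their mean. The
Cauchy--Schwarz inequality bounds the contribution of $(1,\infty)$.

\begin{lemma}\label{lem:exp}
Let $\alpha\in\{1/4,1/3\}$, and let $\kappa$ be sufficiently large.
\begin{enumerate}
\item For $m:=\lfloor\alpha\pi^{-2}\log^2\kappa\rfloor$, there are numbers
$1\le z_1<\dots<z_m\le\kappa$ with $B_k\gtrsim(z_k/\kappa)^\alpha$ for all $k$.
\item There is a subspace $\mathcal F\subset L^2(0,1)$ of dimension at most
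$\alpha\pi^{-2}(\log\kappa+8\log\log\kappa)^2$ such that
\[
\dist(\e^{-\lambda t},\mathcal F)^2\lesssim
\frac{\kappa^{-2\alpha}(1+\lambda)^{2\alpha-1}}{\log\kappa}
\qquad(0\le\lambda\le\kappa).
\]
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\psi(x):=\log\coth(|x|/2)$, so that
$|z-z'|/(z+z')=\exp(-\psi(\log z-\log z'))$. The function $\psi$ decreases in
$|x|$, is at most $\log(1+2/|x|)$, and is $O(\e^{-|x|})$ for $|x|\ge1$. The
expansion $\psi(x)=2\sum_{j\ \mathrm{odd}}\e^{-j|x|}/j$ gives
$\int_\R\psi=\pi^2/2$.

Let $\nu$ be the measure with density $2\alpha y/\pi^2$ on $[0,\infty)$, and put
$x_j:=\pi\sqrt{j/\alpha}$ for $j\ge0$. Each cell $[x_j,x_{j+1}]$ has
$\nu$-mass one. Since $\int_\R\psi(x-y)\,y\D y=\pi^2x/2$ and
$\int_0^\infty y\psi(y)\D y<\infty$,
\begin{equation}\label{eq:potential}
\alpha x\le\int\psi(x-y)\D\nu(y)\le\alpha x+O(1)\qquad(x\ge0).
\end{equation}

For 1), fix $k$. For each $j\ne k$, the value $\psi(x_k-x_j)$ is at most the
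$\nu$-integral of $\psi(x_k-\cdot)$ over the cell adjacent to $x_j$ on the side
facing $x_k$. These cells are distinct, so
$\sum_{j\ne k}\psi(x_k-x_j)\le\alpha x_k+O(1)$. The numbers $\kappa\e^{-x_j}$,
$1\le j\le m$, arranged in increasing order, therefore have the required
property.

For 2), put $\kappa':=\kappa\log^6\kappa$, $X:=\log\kappa+8\log\log\kappa$, and
$d:=\lfloor\alpha X^2/\pi^2\rfloor$, so that $x_{d+1}>X$. Let
$0\le x\le\log\kappa'$, and let $J$ be a cell containing $x$. Compare
$\psi(x-x_j)$ with the integral over the cell adjacent to $x_j$ on the side away
from $J$. By \eqref{eq:potential},
\[
\sum_{j=1}^d\psi(x-x_j)\ge\alpha x-\int_J\psi(x-y)\D\nu(y)
-\int_X^\infty\psi(x-y)\D\nu(y).
\]
The last integral is $O(X\e^{x-X})=O(1)$. On $J$, the measure $\nu$ has mass one
and density at most $X$. Thus the integral over $J$ is at most
$X\int_{|s|\le1/(2X)}\psi(s)\D s\le\log X+O(1)$.

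Now set $s_j:=\kappa'\e^{-x_j}$, $z:=1+\lambda$, and $x:=\log(\kappa'/z)$.
Since $12\alpha\ge3$,
\[
\prod_{j=1}^d\left(\frac{z-s_j}{z+s_j}\right)^2
\lesssim X^2(z/\kappa')^{2\alpha}
\lesssim\frac{(z/\kappa)^{2\alpha}}{\log\kappa}.
\]
Let $\mathcal F$ be spanned by $\e^{(1-s_j)t}$, $1\le j\le d$. Multiplication by
$\e^t$ has norm at most $\e$ on $L^2(0,1)$, so 2) follows from
\eqref{eq:muntz}.
\end{IEEEproof}

\subsection{Networks With a Dominant Target}

We next construct networks in which the first target excites $m$ prescribed
modes, while each other target is weakly attached to just one of them. If the
modes are sufficiently independent as functions of time, the first input steers
every target direction better than all other inputs together.

Fix $m\ge2$, $0<a\le1/(4\sqrt m)$, and
$\varepsilon_2,\dots,\varepsilon_m\in(0,1]$. Let $V\in\R^{m\times m}$ have the
columns
\[
v_1:=ae_1,\qquad v_k:=a(e_1+\varepsilon_ke_k)\quad(k\ge2).
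\]
Let $\Sigma:=\diag(\lambda_1,\dots,\lambda_m)$ be real and
$R:=\diag(r_1,\dots,r_m)\succ O$, with $\max_k\lambda_k\le\min_kr_k$.

\begin{lemma}\label{lem:hub}
There is a symmetric $A=-L\in\R^{2m\times2m}$ with the following properties.
\begin{enumerate}
\item $L_{11}=R$ and $\|L_{12}\|\le4a\sqrt m\,\big(\|\Sigma\|+
\max\{r_1,r_2\varepsilon_2,\dots,r_m\varepsilon_m\}\big)$.
\item The eigenvalues of $L$ are $\lambda_1,\dots,\lambda_m$ and $m$ positive
numbers not exceeding $\frac43\|R-V\Sigma V^\top\|$.
\item For $y\in\R^m$ and $\xi:=V^\top y$, we have $K(t)y=s(t)e_1+\eta(t)$, where
$s(t):=a\sum_k\xi_k\e^{-\lambda_kt}$ and
\begin{equation}\label{eq:noise}
\|\eta\|_2^2\lesssim\sum_{k=2}^m\left(
a^2\varepsilon_k^2\xi_k^2\|\e^{-\lambda_kt}\|_2^2
+\frac{\xi_k^2+\xi_1^2}{a^2\varepsilon_k^2r_k}\right)
+\frac{\|\xi\|^2}{a^2\min_kr_k}.
\end{equation}
\item If $\|\eta\|_2^2\le\|s\|_2^2/(4m)$ for all $y$, then $e_1$ is the unique
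target VCS and the unique target AECS, and $\rho_V(\bar p)\ge m-1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We have $\|V\|\le2a\sqrt m\le1/2$, and hence $R-V\Sigma V^\top\succeq R/2$. Put
$D:=(I-VV^\top)^{1/2}$, $H:=(I-V^\top V)^{1/2}$, and
\[
Q:=\begin{pmatrix}V&D\\H&-V^\top\end{pmatrix},\qquad
S:=D^{-1}(R-V\Sigma V^\top)D^{-1}\succ O,\qquad
L:=Q\begin{pmatrix}\Sigma&O\\O&S\end{pmatrix}Q^\top .
\]
The matrix $Q$ is the Halmos dilation of $V$ \cite{halmos}. It is orthogonal
because $DV=VH$. Since $\|D^{-1}\|^2\le4/3$, we obtain 2).

Next, $L_{11}=V\Sigma V^\top+DSD=R$. The upper left block of
$LQ=Q\diag(\Sigma,S)$ gives $L_{12}=(V\Sigma-RV)H^{-1}$. Now 1) follows from
$\|H^{-1}\|\le2$ and
$\|RV\|\le a\sqrt m\,r_1+a\max_{k\ge2}r_k\varepsilon_k$.

Since $K(t)=V\e^{-\Sigma t}V^\top+D\e^{-St}D$, we have
\[
\eta(t)=a\sum_{k\ge2}\varepsilon_k\xi_k\e^{-\lambda_kt}e_k+D\e^{-St}Dy .
\]
The squared norm of the last term is at most
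\[
\tfrac12y^\top DS^{-1}Dy
=\tfrac12(D^2y)^\top(R-V\Sigma V^\top)^{-1}D^2y
\le\|R^{-1/2}(y-V\xi)\|^2 .
\]
Substituting $y_1=\xi_1/a$ and $y_k=(\xi_k-\xi_1)/(a\varepsilon_k)$ gives
\eqref{eq:noise}.

Finally, $y^\top W_iy=\|e_i^\top Ky\|_2^2$. Under the hypothesis of 4), we have
$y^\top W_1y\ge\|s\|_2^2/4$ and
$\sum_{i\ge2}y^\top W_iy\le\|s\|_2^2/(4m)$. Thus
$\sum_{i\ge2}W_i\preceq W_1/m$, and in particular $W_1\succ O$. It follows that
$W(p)\preceq(p_1+(1-p_1)/m)W_1$, so $e_1$ is the only minimizer of $f$ and of
$g$. Also $W(\bar p)\preceq(m+1)m^{-2}W_1$, so
$\rho_V(\bar p)\ge m^2/(m+1)\ge m-1$.
\end{IEEEproof}

\subsection{Worst-Case Volumetric Loss}

All suprema below range over all $n\ge m\ge1$, all $T>0$, and all
$A\in\R^{n\times n}$ that satisfy the stated conditions.

\begin{theorem}[Sharp leading constants]\label{thm:sym}
As $\tau\to\infty$,
\begin{align}
\sup\{\rho_V(\bar p):A=A^\top\preceq O,\ \|A_{12}\|T\le\tau\}
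&=\frac{\log^2\tau}{3\pi^2}+O(\log\tau\log\log\tau),\label{eq:third}\\
\sup\{\rho_V(\bar p):A=A^\top\preceq O,\ \|A\|T\le\tau\}
&=\frac{\log^2\tau}{4\pi^2}+O(\log\tau\log\log\tau).\label{eq:quarter}
\end{align}
Both lower bounds are realized by negative definite matrices with $n=2m$ whose
unique target VCS is $e_1$. In \eqref{eq:quarter}, $A_{11}$ can also be taken to
be a multiple of $I$.
\end{theorem}
\begin{IEEEproof}
Let $\alpha=1/3$ for \eqref{eq:third} and $\alpha=1/4$ for \eqref{eq:quarter}.
Write $\Lambda:=\log\tau$.

\emph{Upper bound.} Take $w$ from Lemma~\ref{lem:weight} and $\mathcal F$ from
Lemma~\ref{lem:exp} with $\kappa=\tau$. Then
$\dist(\e^{-\lambda t},\mathcal F)^2/w(\lambda)=O(1)$ for $0\le\lambda\le\tau$.
The same holds for $\lambda>\tau$, because the squared distance is at most
$1/(2\lambda)$. Lemmas~\ref{lem:lev} and~\ref{lem:width} give
\[
\rho_V(\bar p)\le\alpha\pi^{-2}(\Lambda+8\log\Lambda)^2+O(1).
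\]

\emph{Lower bound.} Take $m$ and $z_1<\dots<z_m$ from Lemma~\ref{lem:exp} with
$\kappa:=\tau\Lambda^{-23}$. Then
$m=\alpha\pi^{-2}\Lambda^2-O(\Lambda\log\Lambda)$ and $m\le\Lambda^2$. Apply
Lemma~\ref{lem:hub} with $a:=1/(4\sqrt m)$, $\lambda_k:=\Lambda z_k$,
$r_1:=r:=\tau/2$, and
\[
\varepsilon_k:=(\lambda_k/r)^\alpha,\qquad
r_k:=\lambda_k\varepsilon_k^{-4}\qquad(k\ge2).
\]
For large $\tau$, we have $\Lambda\le\lambda_k\le r$. For $k\ge2$, the
definition gives $r_k=r/\varepsilon_k$ if $\alpha=1/3$, and $r_k=r$ if
$\alpha=1/4$. In both cases, $r_k\ge r$ and $r_k\varepsilon_k\le r$. Hence
$L\succ O$ and $\|L_{12}\|\le2r=\tau$. If $\alpha=1/4$, then also $L_{11}=rI$
and $\|L\|\le4r/3\le\tau$.

Put $\omega_k:=r^{-2\alpha}\lambda_k^{2\alpha-1}$. Then
$\omega_1\ge\dots\ge\omega_m\ge1/r$, and
\[
\frac{\varepsilon_k^2}{\lambda_k}=\frac1{\varepsilon_k^2r_k}=\omega_k
\qquad(k\ge2).
\]
Thus \eqref{eq:noise} gives $\|\eta\|_2^2\lesssim m^2\sum_k\omega_k\xi_k^2$. On
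the other hand, Lemma~\ref{lem:exp} gives
\[
B_k^2\gtrsim\left(\frac{\lambda_k}{\Lambda\kappa}\right)^{2\alpha}
\gtrsim\Lambda^{11}\lambda_k\omega_k .
\]
In particular, $B_k^2\gtrsim\tau^{-2/3}$, whereas
$\e^{-2\lambda_k}\le\tau^{-2}$. Applying \eqref{eq:signal} to the exponents
$\lambda_k$ therefore yields
\[
\|s\|_2^2\gtrsim m^{-2}\Lambda^{11}\sum_k\omega_k\xi_k^2 .
\]
For $y\ne0$, we conclude that
$\|\eta\|_2^2/\|s\|_2^2\lesssim m^4\Lambda^{-11}\le1/(m\Lambda)$. For large
$\tau$, part 4) of Lemma~\ref{lem:hub} applies and gives
$\rho_V(\bar p)\ge m-1$.
\end{IEEEproof}

The prefactor in \cite[Theorem~4]{sato} is exponential in $\mu(A)T$ when
$\mu(A)>0$. For symmetric networks, the worst loss itself grows only linearly.

\begin{theorem}[Dependence on the growth rate]\label{thm:growth}
Uniformly in $\gamma\ge0$ and $\tau\ge2$,
\[
\sup\{\rho_V(\bar p):A=A^\top,\ \mu(A)T\le\gamma,\ \|A_{12}\|T\le\tau\}
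=\Theta(\gamma+\log^2\tau).
\]
For sufficiently large $\gamma$ and $T=1$, a loss of at least $\gamma/56-2$
occurs for a symmetric $A$ with $A_{11}=-I$, $\|A\|=\mu(A)=\gamma$, and
$\|A_{12}\|\le\e^{-\gamma/9}$.
\end{theorem}
\begin{IEEEproof}
\emph{Upper bound.} Put $\sigma:=\gamma+2\tau$. Since
$W\succeq\int_0^1\e^{-2\gamma t}K(t)^2\D t$, Lemma~\ref{lem:floor} applied to
$L+\gamma I$ gives $W\succeq Cw(L)C^\top$ with
$w(\lambda):=1/(8(\lambda+\sigma))$.

Let $\mathcal F$ be the sum of two spaces. The first consists of the polynomials
of degree less than $N:=\lceil\e\gamma+\log\sigma\rceil$. The second is the
space of Lemma~\ref{lem:exp} with $\alpha=1/4$ and
$\kappa:=\max\{\sigma^2,\kappa_0\}$, where $\kappa_0$ is the threshold in that
lemma. For $-\gamma\le\lambda\le0$, Taylor expansion gives
\[
\dist(\e^{-\lambda t},\mathcal F)\le\sum_{k\ge N}\frac{\gamma^k}{k!}
\le\e^{\e\gamma-N}\le\frac1\sigma .
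\]
The squared distance is $O(1/\sigma)$ for $0\le\lambda\le\sigma$, and at most
$1/(2\lambda)$ for $\lambda>\sigma$. Lemmas~\ref{lem:lev} and~\ref{lem:width}
give $\rho_V(\bar p)\lesssim\gamma+\log^2\sigma\lesssim\gamma+\log^2\tau$.

\emph{Lower bound.} Since every loss is at least one, Theorem~\ref{thm:sym}
reduces the lower bound to the last assertion. Let
$m:=\lfloor\gamma/56\rfloor$ and $z_k:=\frac\gamma2(1+k/m)$. Apply
Lemma~\ref{lem:hub} with
\[
\lambda_k:=-z_k,\qquad R:=I,\qquad a:=\varepsilon_k:=\e^{-\gamma/8}.
\]
Parts 1) and 2) give the stated properties of $A$ for large $\gamma$. Moreover,
\[
B_k\ge\frac{(k-1)!\,(m-k)!}{(4m)^{m-1}}\ge\frac{(m-1)!}{(8m)^{m-1}}
\ge(8\e)^{-m},
\]
so $B_k^2\ge\e^{-7m}\ge\e^{-\gamma/8}$. Put $\zeta_k:=\e^{z_k}\xi_k$. Then
$s(1-t)=a\sum_k\zeta_k\e^{-z_kt}$ and $\|\xi\|^2\le\e^{-\gamma}\|\zeta\|^2$.
Hence \eqref{eq:signal} and \eqref{eq:noise} give
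\[
\|s\|_2^2\gtrsim\frac{\e^{-3\gamma/8}}{m\gamma}\|\zeta\|^2,\qquad
\|\eta\|_2^2\lesssim m\e^{-\gamma/2}\|\zeta\|^2 .
\]
For large $\gamma$, part 4) of Lemma~\ref{lem:hub} gives
$\rho_V(\bar p)\ge m-1$.
\end{IEEEproof}

\section{Skew-Symmetric and General Networks}

\subsection{Upper Bounds}

For skew-symmetric matrices, the modes oscillate, and we replace exponential
approximation by a bound at each frequency.

\begin{lemma}\label{lem:skew}
Let $\tau\ge1$. Suppose that either $A^\top=-A$ and $\|A_{12}\|\le\tau$, or
$\mu(A)\le0$ and $\|A\|\le\tau$. Then $\rho_V(\bar p)\le16\tau^{1/2}$ and
$\rho_A(\bar p)\le7\tau^{3/4}$.
\end{lemma}
\begin{IEEEproof}
For a unit vector $y$ and $t\ge0$, we have $\|K(t)^\top y\|\ge1-\tau t$. In the
first case, this holds because $\e^{A^\top t}C^\top y$ is a unit vector whose
non-target part has norm at most $\tau t$, by variation of constants. In the
second case, it follows from $\|\e^{At}-I\|\le\tau t$. Integrating the square
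over $[0,1/\tau]$ gives
\begin{equation}\label{eq:wmin}
W\succeq I/(3\tau).
\end{equation}

In both cases, $\e^{At}$ is a contraction semigroup. By Sz.-Nagy's theorem,
every strongly continuous contraction semigroup on a Hilbert space is the
compression of a strongly continuous unitary group \cite[Chapter~I]{nagy}. Put
$K(-t):=K(t)^\top$ for $t>0$. The spectral theorem then gives a positive
semidefinite matrix-valued measure $E$ on $\R$, of total mass $I$, with
$K(t)=\int\e^{\mathrm ixt}\D E(x)$ for all $t\in\R$. For $j=1,2$, define
\[
M_j(\omega):=\int_{-j}^j\Big(1-\frac{|t|}j\Big)K(t)\e^{-\mathrm i\omega t}\D t
=\int j\sinc^2\frac{j(x-\omega)}2\D E(x),
\]
where $\sinc x:=(\sin x)/x$. We have $\int M_2(\omega)\D\omega=2\pi I$. Since
$\sinc x=\sinc(x/2)\cos(x/2)$, we also have $O\preceq M_2\preceq2M_1$.

For $y\in\mathbb C^m$, the Cauchy--Schwarz inequality and \eqref{eq:wmin} give
\[
y^*M_1y\le2\|y\|\int_0^1(1-t)\|K(t)^\top y\|\D t
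\le\frac2{\sqrt3}\|y\|(y^*Wy)^{1/2}\le2\sqrt\tau\,y^*Wy .
\]
Thus $M_2\preceq4\sqrt\tau\,W$. Equivalently,
$\|M_2^{1/2}W^{-1}M_2^{1/2}\|\le4\sqrt\tau$, which implies
$M_2W^{-1}M_2\preceq4\sqrt\tau\,M_2$. Since $1-t/2\ge1/2$ on $[0,1]$,
Plancherel's theorem yields
\[
\|W^{-1/2}Ke_i\|_2^2\le\frac4{2\pi}\int e_i^\top M_2W^{-1}M_2e_i\D\omega
\le16\sqrt\tau .
\]
Hence $\rho_V(\bar p)\le\ell\le16\sqrt\tau$.

Now let $p\in\Delta_m$ with $W(p)\succ O$. The Cauchy--Schwarz inequality for
the trace gives
\[
(\tr W^{-1/2})^2\le g(p)\tr(W^{-1}W(p))\le\ell\,g(p),\qquad
m^2\le g(p)\tr W(p)\le g(p).
\]
Therefore $g(p)\ge m\ell^{-1/2}\tr W^{-1/2}$. By \eqref{eq:wmin},
$g(\bar p)=m\tr W^{-1}\le m\sqrt{3\tau}\tr W^{-1/2}$. It follows that
$\rho_A(\bar p)\le\sqrt{3\tau\ell}\le7\tau^{3/4}$.
\end{IEEEproof}

\subsection{Matching Examples}

\begin{example}[Volumetric loss]\label{ex:V}
Let $m\ge2$, $a:=1/(2\sqrt m)$, and $N:=2a^{-4}=32m^2$. Let $V$ have the columns
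$v_1:=e_1/2$ and $v_k:=a(e_1+e_k)$ for $k\ge2$. Its Frobenius norm is less than
one, so $D:=(I-VV^\top)^{1/2}$ is defined. The matrix
$(V\ \ D/\sqrt N\ \cdots\ D/\sqrt N)$, with $N$ copies of $D/\sqrt N$, has
orthonormal rows. Take them as the first $m$ rows of an orthogonal matrix $Q$,
and put
\[
\Omega:=\pi Q\diag\big(1,\dots,m,(m+1)I_m,\dots,(m+N)I_m\big)Q^\top,\qquad
A:=\begin{pmatrix}O&\Omega\\-\Omega&O\end{pmatrix}.
\]
The targets are the first $m$ coordinates. Then $A$ is skew-symmetric,
$A_{11}=O$, $\|A\|=\pi(m+N)\le104m^2$, and
\[
K(t)=\sum_{k=1}^m\cos(k\pi t)\,v_kv_k^\top
+\frac1N\sum_{j=1}^N\cos((m+j)\pi t)\,D^2 .
\]
These cosines are orthogonal in $L^2(0,1)$. With $\xi:=V^\top y$, we obtain
\begin{equation}\label{eq:cos}
y^\top W_iy=\frac12\sum_{k=1}^m\xi_k^2(v_k)_i^2+\frac{(D^2y)_i^2}{2N}.
\end{equation}
Since $y_1=2\xi_1$ and $y_k=\xi_k/a-2\xi_1$, we have
$\|y\|^2\le2\|\xi\|^2/a^2$. Thus \eqref{eq:cos} gives
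$y^\top W_1y\ge a^2\|\xi\|^2/2$ and
$\sum_{i\ge2}y^\top W_iy\le a^2\|\xi\|^2$. Hence $W\preceq3W_1$, and comparison
with the allocation $e_1$ shows that $\rho_V(\bar p)\ge m/3$.
\end{example}

\begin{example}[Average-energy loss]\label{ex:A}
Start from Example~\ref{ex:V}. For $k\ge2$, taking $y=e_k$ in \eqref{eq:cos}
gives $e_k^\top We_k\le a^4+1/(2N)\le1/(8m^2)$. Since
$e_k^\top W^{-1}e_k\ge1/(e_k^\top We_k)$,
\[
G:=\tr W^{-1}\ge8m^2(m-1)\ge4m^3 .
\]
Add $M:=\lceil\sqrt G\rceil\le2\sqrt G$ isolated targets with zero dynamics. The
system matrix remains skew-symmetric, with zero target block and the same norm.
The uniform allocation on the $m+M$ targets has energy
$(m+M)(G+M)\ge G^{3/2}$. Now give weight $1/2$ to the first target and $1/(2M)$
to each added target. Since $W_1\succeq W/3$, this allocation has energy at most
$6G+2M^2\le14G$. Hence $\rho_A(\bar p)\ge\sqrt G/14\ge m^{3/2}/7$.
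\end{example}

In both examples, $A_{11}=O$, so $\bar p$ is the unique reduced VCS and AECS.

\begin{theorem}[Sharp exponents]\label{thm:skew}
Let $\tau\ge1$. Over skew-symmetric $A$ with $\|A_{12}\|T\le\tau$,
\[
\sup\rho_V(\bar p)=\Theta(\tau^{1/2}),\qquad
\sup\rho_A(\bar p)=\Theta(\tau^{3/4}).
\]
The same orders hold over all $A$ with $\mu(A)\le0$ and $\|A\|T\le\tau$.
\end{theorem}
\begin{IEEEproof}
Lemma~\ref{lem:skew} gives the upper bounds. For $\tau\ge416$, use
Examples~\ref{ex:V} and~\ref{ex:A} with $m=\lfloor\sqrt{\tau/104}\rfloor$. They
belong to both classes. For smaller $\tau$, it suffices that losses are at least
one.
\end{IEEEproof}

Without the condition $\mu(A)\le0$, the volumetric exponent doubles.

\begin{proposition}\label{prop:all}
For $\tau\ge1$, we have $\sup\{\rho_V(\bar p):\|A\|T\le\tau\}=\Theta(\tau)$.
\end{proposition}
\begin{IEEEproof}
The lower bound follows from the last assertion of Theorem~\ref{thm:growth}.
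For $0\le t\le1/(3\tau)$, we have $\|K(t)-I\|\le\e^{1/3}-1\le1/2$, so
$W\succeq I/(12\tau)$. The first $\lceil4\tau\rceil$ terms of the Taylor series
of $K$ approximate it on $[0,1]$ within $\e^{\e\tau-4\tau}\le\e^{-\tau}$. By
Lemma~\ref{lem:lev} and part 1) of Lemma~\ref{lem:width},
$\rho_V(\bar p)\le\lceil4\tau\rceil+12\tau\e^{-2\tau}\le7\tau$.
\end{IEEEproof}

\section{Limits of All Target-Only Rules}

A \emph{target-only rule} is any map that assigns an allocation $q\in\Delta_m$
to each pair $(A_{11},T)$. This includes the optimization of any surrogate
Gramians built from these data. No restriction is placed on computation.

\begin{lemma}\label{lem:perm}
Let $A_{11}$ be a multiple of $I$, and let $\bullet\in\{V,A\}$. For every
target-only rule, there is a relabeling of the targets after which its output
$q$ satisfies $\rho_\bullet(q)\ge\rho_\bullet(\bar p)$.
\end{lemma}
\begin{IEEEproof}
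Relabeling preserves $A_{11}$, and hence $q$. It also preserves the optimal
value and $\rho_\bullet(\bar p)$. The objective value of $q$ in a relabeled
network is that of a permutation of $q$ in the original network. The average of
all permutations of $q$ is $\bar p$. By convexity, one of them has an objective
value at least that of $\bar p$.
\end{IEEEproof}

\begin{corollary}\label{cor}
For each class and criterion with an entry in Table~\ref{tab}, every target-only
rule has worst-case loss of at least the listed order. In rows 1 and 2, its
worst volumetric loss is at least
\[
\frac{\log^2\tau}{4\pi^2}-O(\log\tau\log\log\tau).
\]
Thus, as $\tau\to\infty$, the reduced VCS is minimax optimal among target-only
rules within a factor $1+o(1)$ in row 2, and within a factor $4/3+o(1)$ in
row 1.
\end{corollary}
\begin{IEEEproof}
All six classes are invariant under relabeling of the targets. The networks used
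for \eqref{eq:quarter}, for the last assertion of Theorem~\ref{thm:growth}, and
in Examples~\ref{ex:V} and~\ref{ex:A} have target blocks that are multiples of
$I$. Those used for \eqref{eq:quarter} also belong to the classes in rows 1
and 3. Apply Lemma~\ref{lem:perm}.
\end{IEEEproof}

The same proof applies if the rule is also given $A_{22}$, the spectrum of $A$,
and the singular values of $A_{12}$, since relabeling preserves these data.

\section{Conclusions}

\subsection{Summary}

The failure of uniformity observed in \cite{sato} can be as large as possible:
the target VCS of a stable symmetric network can be concentrated on one node.
Its cost is nevertheless bounded independently of the network size. With
$\|A_{12}\|T\le\tau$, the worst volumetric loss of the uniform allocation is
asymptotic to $(\log\tau)^2/(3\pi^2)$ for symmetric $A\preceq O$, and it has
order $\tau^{1/2}$ for skew-symmetric $A$. Improving these orders requires
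information beyond the target block and the horizon.

\subsection{Future Work}

Our examples use unrestricted signed weights, so they give no lower bounds for
graph Laplacians. We have not analyzed the reduced scores in the cases where
they are nonuniform, which include the AECS of symmetric networks. Finally, in
row 1 of Table~\ref{tab}, the best leading constant among all target-only rules
is only shown to lie between $1/(4\pi^2)$ and $1/(3\pi^2)$.

\begin{thebibliography}{99}
\bibitem{pasqualetti} F. Pasqualetti, S. Zampieri, and F. Bullo,
``Controllability metrics, limitations and algorithms for complex networks,''
\emph{IEEE Trans. Control Netw. Syst.}, vol.~1, 2014.
\bibitem{summers} T. H. Summers, F. L. Cortesi, and J. Lygeros, ``On
submodularity and controllability in complex dynamical networks,'' \emph{IEEE
Trans. Control Netw. Syst.}, vol.~3, 2016.
\bibitem{terasaki} K. Sato and S. Terasaki, ``Controllability scores for
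selecting control nodes of large-scale network systems,'' \emph{IEEE Trans.
Autom. Control}, vol.~69, 2024.
\bibitem{kawamura} K. Sato and R. Kawamura, ``Uniqueness analysis of
controllability scores and their application to brain networks,''
arXiv:2408.03023.
\bibitem{sato} K. Sato, ``Controllability allocation scores for targeted network
intervention,'' arXiv:2510.13354.
\bibitem{inoue} D. Inoue and K. Sato, ``Controllability allocation scores for
linear infinite-dimensional systems,'' arXiv:2610.28205.
\bibitem{yamada} R. Yamada and K. Sato, ``Robustness of controllability scores
for stable linear network systems,'' arXiv:2611.13645.
\bibitem{umezu} K. Umezu and K. Sato, ``Infinite-horizon controllability scores
for linear time-invariant systems,'' arXiv:2601.10260.
\bibitem{atwood} C. L. Atwood, ``Optimal and efficient designs of experiments,''
\emph{Ann. Math. Statist.}, vol.~40, 1969.
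\bibitem{oed} K. Sato, ``Relationship between controllability scoring and
optimal experimental design,'' arXiv:2602.11921.
\bibitem{penzl} T. Penzl, ``Eigenvalue decay bounds for solutions of Lyapunov
equations: The symmetric case,'' \emph{Syst. Control Lett.}, vol.~40, 2000.
\bibitem{beckermann} B. Beckermann and A. Townsend, ``On the singular values of
matrices with displacement structure,'' \emph{SIAM J. Matrix Anal. Appl.},
vol.~38, 2017.
\bibitem{trefethen} L. N. Trefethen, Y. Nakatsukasa, and J. A. C. Weideman,
``Exponential node clustering at singularities for rational approximation,
quadrature, and PDEs,'' \emph{Numer. Math.}, vol.~147, 2021.
\bibitem{bhatia} R. Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\bibitem{borwein} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial
Inequalities}. Springer, 1995.
\bibitem{halmos} P. R. Halmos, ``Normal dilations and extensions of operators,''
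\emph{Summa Brasil. Math.}, vol.~2, 1950.
\bibitem{nagy} B. Sz.-Nagy, C. Foias, H. Bercovici, and L. K\'erchy,
\emph{Harmonic Analysis of Operators on Hilbert Space}, 2nd~ed. Springer, 2010.
\end{thebibliography}
\end{document}
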